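# The modified BFGS method without line search: a sharp convergence threshold in one variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limited memory BFGS-type method of Xiao, Wei and Wang uses function values twice: in a line search, and in the Wei–Li–Qi correction of the quasi-Newton equation. We ask how far the correction can replace the line search, and we answer this question for functions of one variable. With unit steps, the method converges from every start on every uniformly convex function of condition number at most $\kappa$ if and only if $\kappa<\kappa^*=8.47\ldots$, an explicit algebraic number. The standard BFGS method can cycle already at $\kappa=5.23\ldots$. For even functions with $f'(x)/x$ nonincreasing on $x>0$, the condition $\kappa<81$ suffices. On $|x|^{4/3}$ the convergence is R-superlinear for almost every initial steplength. On $|x|$, if the first step crosses the minimizer, the steplengths are given exactly by the Thue–Morse polynomials, and for a suitable random start the logarithm of the error has a Brownian limit.

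*Keywords:* Unconstrained optimization; Quasi-Newton method; Modified BFGS update; Unit steplength; Global convergence

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbf R^n} f(x),\tag{1.1}$$

where $f$ is convex with gradient $g$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

The BFGS method builds its Hessian approximation from gradients alone. Several modifications also use function values (see [1–3]). Xiao, Wei and Wang [4] gave a limited memory version of the update of Wei, Li and Qi [3], and proved R-linear convergence on uniformly convex functions under the Wolfe–Powell conditions. A safeguarded update was analyzed on general convex functions in [5]. The argument for these modifications is local: a Taylor expansion shows that they estimate curvature more accurately. Their global theorems rest on a line search, as does the recent theory of the standard method (e.g. [6,7]), and do not show that the correction enlarges the class of problems that can be solved.

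Less is known without a line search. Guo and Lewis [8] proved convergence on strictly convex quadratics for a BFGS method that rejects uphill steps. For $n=1$, BFGS with unit steps is the secant method. It converges monotonically under curvature conditions and one-sided starts (see [9]), but Burdakov, Dai and Huang [10] found a four-cycle on a uniformly convex function. Their example is the closest earlier result to ours. The function $|x|$ was used as a model problem for BFGS, with a line search, by Lewis and Overton [11].

The method of [4] still receives function values when its line search is removed, through the scalar $\lambda_k$ stored with each pair $(s_k,y_k)$. This suggests a question that, to our knowledge, has not been asked: *how much global convergence does $\lambda_k$ provide by itself?*

Our main contribution is the exact answer for uniformly convex functions of one variable. Let

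$$\Psi(p)=\frac{(1-p+p^2)^2}{p(1+p)(1-2p)(1-p)^2},\qquad \kappa^*=1+\min_{0<p<1/2}\Psi(p).\tag{1.2}$$

The function $\Psi$ is log-convex, its minimizer is near $0.2342$, and $\kappa^*=8.47\ldots$. Unit steps always converge if the condition number is below $\kappa^*$, and a three-cycle appears at $\kappa^*$. Since the cycle of [10] can be realized with condition number $3+\sqrt5$, the correction strictly enlarges the range of guaranteed convergence. The three-cycle exists in every dimension and for every memory. Our convergence theorems are for $n=1$.

Section 2 recalls the update. Section 3 states the algorithm and constructs the cycle. Section 4 proves convergence below $\kappa^*$, and under much weaker curvature bounds for a class of even functions. Section 5 analyzes two test problems that have no Hessian at the minimizer.

## 2. Modified BFGS update

The quasi-Newton equation of [3,4] is

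$$B_{k+1}s_k=y_k+\lambda_ks_k,\qquad \lambda_k=\frac{2(f_k-f_{k+1})+(g_k+g_{k+1})^{\mathrm T}s_k}{\|s_k\|^2}.\tag{2.1}$$

For $n=1$ it determines $B_{k+1}$, whatever the memory and the basic matrix. We obtain $B_{k+1}=B(x_k,x_{k+1})$, where

$$B(a,b)=\frac{2[f(a)-f(b)-g(b)(a-b)]}{(b-a)^2}.\tag{2.2}$$

The same quantity underlies the methods of Yuan [1] and of Dai, Yuan and Yuan [12]. If $g$ is Lipschitz continuous, integration by parts gives

$$B(a,b)=\frac{2}{(b-a)^2}\int_a^b(t-a)f''(t)\,dt.\tag{2.3}$$

Thus $B(a,b)$ is an average of $f''$, weighted towards the newer point $b$.

We denote by $\mathcal F_\kappa$ the class of functions $f:\mathbf R\to\mathbf R$ with Lipschitz derivative such that $M_1\le f''\le\kappa M_1$ almost everywhere, for some $M_1>0$.

## 3. Unit-step BFGS-type method

Removing the line search from the algorithm of [4] gives the following method in one variable.

**Algorithm 3.1.**

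**Step 0.** Choose $x_0\in\mathbf R$ and $H_0>0$. Set $k=0$.

**Step 1.** If $x_k$ minimizes $f$, stop.

**Step 2.** Set $x_{k+1}=x_k-H_kg_k$.

**Step 3.** Set $H_{k+1}=1/B(x_k,x_{k+1})$, increase $k$ by one, and return to Step 1.

For $0<p<1/2$ put $q=1-p$ and $V_p=(1-p+p^2)/(p+p^2)$. Direct substitution shows that

$$\frac{V_p^2}{\Psi(p)}=q^2(V_p-1)=q\Big(2V_p-\frac1p\Big).\tag{3.1}$$

**Proposition 3.1.** *Algorithm 3.1 has a cycle of length three for some $f\in\mathcal F_{\kappa^*}$. For each $\kappa>\kappa^*$ it has such a cycle for some infinitely differentiable $f\in\mathcal F_\kappa$.*

**Proof.** Let $p$ minimize $\Psi$, and put $K=\Psi(p)$ and $V=V_p$. By (3.1), $V/K<q$, so $I=[p,p+V/K]$ lies in $[p,1]$. Define $f$ by $g(0)=-1$ and $f''=1+K\mathbf 1_I$. Then $g(p)=-q$ and $g(1)=V$. From (2.3) and (3.1),

$$B(0,p)=1,\qquad B(p,1)=1+\frac{V^2}{Kq^2}=V,\qquad B(1,0)=1+2qV-\frac{V^2}{K}=\frac1p.$$

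With $x_0=0$ and $H_0=p$, the iterates are $0,p,1,0,p,1,\ldots$.

The calculation uses only the support, integral and first moment of $K\mathbf 1_I$. If $\kappa-1>K$, we can replace this function by a smooth nonnegative bump with the same integral and height at most $\kappa-1$, supported in $I$ and symmetric about its midpoint. $\square$

In $\mathbf R^n$, add $\frac12\sum_{i\ge2}(x^{(i)})^2$ to $f(x^{(1)})$, start at the origin, and take $p$ times the identity as the basic matrix. The unit-step version of [4] then follows the same cycle for every memory.

**Remark 3.1.** The secant cycle of [10] consists of $\pm a$ and $\pm b$, with $a=\sqrt5-1$ and $b=\sqrt5+3$. There $g$ is odd, $g(a)=\sqrt5+1$, and $g'=1/2$ outside $[-a,a]$. Making $g$ linear on $[-a,a]$ preserves the cycle and gives a function in $\mathcal F_{3+\sqrt5}$.

The higher-order correction $y_k+3\lambda_ks_k$ of [2] can fail sooner. It gives $B_{k+1}=\int_0^1(6t-2)f''(x_k+ts_k)\,dt$, which vanishes if $f''=4$ on the first third of the step and $f''=1$ on the rest.

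## 4. Convergence analysis

### 4.1. Uniformly convex functions

**Assumption 4.1.** $f\in\mathcal F_\kappa$ for some $\kappa<\kappa^*$.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds. For every $x_0$ and $H_0>0$, Algorithm 3.1 stops at, or converges to, the minimizer $x^*$. If $f$ is twice continuously differentiable near $x^*$, the convergence is Q-superlinear.*

We may assume that $x^*=0$, $f(0)=0$, $M_1=1$, $\kappa>1$, and that no iterate is zero. Put

$$K=\kappa-1,\qquad \psi(x)=f(x)-\tfrac12x^2,\qquad G(x)=|\psi'(x)|.$$

Then $0\le\psi''\le K$, $|g(x)|=|x|+G(x)$ and $G(x)\le K|x|$. On each half-line, $G$ is nondecreasing in $|x|$. Since $\Psi(2/9)=40401/5390$, we have $K<L:=15/2$.

The lemmas below concern the points $x_k$ with $k\ge1$. They use only the recursion $x_{k+1}=x_k-g_k/B(x_{k-1},x_k)$, and they hold equally with all signs reversed. Since $1\le B\le\kappa$,

$$|x_{k+1}|\le\begin{cases}(1-1/\kappa)|x_k|,&x_kx_{k+1}>0,\\ G(x_k),&x_kx_{k+1}<0.\end{cases}\tag{4.1}$$

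We also use a form of the usual interpolation inequality for smooth convex functions (see [13]). If $a<b$, $Q=\int_a^b\psi''$ and $c\in\{a,b\}$, then

$$\frac{Q^2}{K}\le 2\int_a^b|t-c|\,\psi''(t)\,dt\le 2Q(b-a)-\frac{Q^2}{K}.\tag{4.2}$$

The lower bound follows by packing the mass next to $c$. The upper bound follows because the middle terms for $c=a$ and $c=b$ sum to $2Q(b-a)$.

For three consecutive iterates $-P,F,z$ with $P>0$ and $F>z>0$, we write

$$S=P+F,\quad d=F-z,\quad \theta=d/S,\quad \beta=B(F,z)-1,$$

$$u=G(z),\quad v=G(-P),\quad Q=u+v,\quad W=G(F)-u.$$

**Lemma 4.1.** *We have $W^2\le K\beta d^2$ and*

$$z+u\le2\theta(1-\theta)Q-\frac{\theta^2Q^2}{Kd}+(2\theta-1)W-\theta^2\beta d.\tag{4.3}$$

*If $\theta\le1/2$, then*

$$\frac{2u}{u+v}+\frac{u}{Ld}\le\frac{15}{17},\qquad u\le\frac{15}{19}v.\tag{4.4}$$

*If $\theta\ge1/2$, then*

$$z+u\le\frac{(10-\beta)d}{4},\qquad u\le\frac75F.\tag{4.5}$$

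**Proof.** By (2.3), $\beta d^2=2\int_z^F(F-t)\psi''$, so the first claim follows from (4.2). The equation $g(F)=dB(-P,F)$ reads

$$z+u+W=\frac{d}{S^2}\Big[2\int_{-P}^z(t+P)\psi''(t)\,dt+2SW-\beta d^2\Big].$$

Applying (4.2) to the integral gives (4.3). Both inequalities remain true with $L$ in place of $K$. Note also that $z\ge u/L$.

Let $\theta\le1/2$. Drop the last two terms of (4.3) and maximize over $\theta$. This gives $1/(z+u)\ge2/Q+1/(Ld)$. Multiplying by $u$ yields the first inequality of (4.4), which implies the second.

Let $\theta\ge1/2$ and put $w=\sqrt{\beta/L}\in[0,1]$. Maximizing (4.3) over $Q$ and using $W\le Ldw$, we get

$$z+u\le Ld\,[(1-\theta)^2+(2\theta-1)w-\theta^2w^2].$$

The bracket is convex in $\theta$, so it is at most $\max\{(1-w^2)/4,\ w-w^2\}$. This maximum is at most $1/3-w^2/4$, which proves the first inequality of (4.5). It is also at most $1/4$. Hence $z+u\le\frac{15}{8}(F-z)$, and $u\le\frac{225}{166}F\le\frac75F$. $\square$

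The next lemma is the only place where the exact value of $\kappa^*$ is needed.

**Lemma 4.2.** *If $U,-P,F,z$ are consecutive iterates with $U,P,F\in(0,1]$ and $z>0$, then $u<1$.*

**Proof.** Suppose that $u\ge1$, so that $z\ge1/K\ge P/K$.

We first show that $F>1/3$. For $\theta\ge1/2$ this follows from (4.5). For $\theta\le1/2$, (4.4) and $v\le L$ give $Ld\ge17/11$. Hence $LF\ge28/11>L/3$.

The step from $-P$ satisfies $SB(U,-P)=P+v$. In particular $v\ge F$. By (2.3), and (4.2) on $[-P,0]$,

$$(v-F)(U+P)^2\ge S\,[2Uv+v^2/K+2\psi(U)].\tag{4.6}$$

Define the convex function

$$\varphi(t)=(v-F)(t+P)^2-S\,[2tv+(v^2+P^2)/K].$$

On $[0,F]$ we have $\varphi'\le2S(v-F)-2Sv<0$. We claim that $\varphi(P/K)\ge0$.

If $U\le F$, use $P\le G(U)\le KU$ and $2\psi(U)\ge G(U)^2/K$. Then (4.6) gives $\varphi(U)\ge0$ with $U\ge P/K$, and the claim follows.

If $U>F$, then $2\psi(U)\ge2\psi(z)+2(U-z)\ge P^2/K+2(U-F)$. By (4.6), the convex function $\varphi(t)-2S(t-F)$ is nonnegative at $U\in(F,1]$. Since $(1+P)^2\le1+3P\le3S$, its value at $t=1$ is at most

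$$S\,(v-v^2/K-2-F)\le S\,(K/4-2)<0.$$

It is therefore nonnegative at $F$. Thus $\varphi(F)\ge0$, and the claim follows again.

Put $p=\theta$, $q=1-p=(P+z)/S$ and $V=(P+v)/S$. As $P+P/K\le qS$, the inequality $\varphi(P/K)\ge0$ implies

$$V^2/K\le q^2(V-1).\tag{4.7}$$

Hence $K\ge4/q^2$, which forces $p<3/10$.

We may now drop the last two terms of (4.3). The remaining right side has derivative less than one with respect to $u\ge0$. The inequality therefore persists when $u$ is lowered to $P$ on both sides, and it becomes

$$V^2/K\le q\,(2V-1/p).\tag{4.8}$$

For $p<3/10$ we have $2\le V_p\le1/p$. The function $V^2/(V-1)$ increases on $[2,\infty)$, while $V^2/(2V-1/p)$ decreases on $(1/(2p),1/p]$. Use (4.7) if $V\ge V_p$, and (4.8) otherwise. In both cases (3.1) gives $K\ge\Psi(p)$, contrary to $\kappa<\kappa^*$. $\square$

Divide $x_1,x_2,\ldots$ into *runs*, that is, maximal blocks of consecutive points of the same sign. A run is *long* if it has at least two points.

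**Lemma 4.3.** *If $x_{k+1}$ begins the $j$th run and $j\ge12$, then $|x_{k+1}|<\max_{1\le i\le k}|x_i|$.*

**Proof.** Suppose not. Replacing $f(x)$ by $f(cx)/c^2$ for a suitable $c\ne0$, we may assume that $x_{k+1}=-1$ and $|x_i|\le1$ for $1\le i\le k$. Let $F$ begin run $j-1$, and let $-P$ precede it.

*Case 1: run $j-1$ consists of $F$ alone.* Put $e=G(F)$ and $b=B(-P,F)-1$. The step equation and (4.2) give

$$e-1=(1+F)b,\qquad b(P+F)^2\ge2Pe+e^2/K.$$

Since $(P+F)^2\le(1+F)(2P+\frac12)$, it follows that $(e-1)/2\ge e^2/K$. This is impossible for $K<8$.

*Case 2: run $j-1$ begins with $F,z$.* By (4.1), $u\ge G(x_k)\ge1$. Lemma 4.2 shows that run $j-2$ is also long.

For each long run $i<j$, let $u_i\le L$ be the value of $G$ at its second point. Let $i\ge3$. If run $i-1$ is not long, Lemma 4.2 gives $u_i<1$. Otherwise Lemma 4.1 gives $u_i\le\max\{\frac75,\frac{15}{19}u_{i-1}\}$. Since $L(15/19)^8<7/5$, we have $u_i\le7/5$ for $i\ge10$. Therefore

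$$1\le u\le\tfrac75,\qquad v\le\tfrac75,\qquad z\ge\tfrac2{15}u,\qquad d\le1-z\le\tfrac{13}{15}.$$

The left side of the first inequality in (4.4) is then at least $\frac56+\frac2{15}>\frac{15}{17}$. Hence $\theta>1/2$.

The iterate after $z$ is $z-(z+u)/(1+\beta)$. If it is positive, then $\beta>1/z$, and (4.5) gives $4(1+z)\le(1-z)(10-1/z)$. This means $14z^2-7z+1\le0$, which has no real solution.

So that iterate is $-1$, and $u=1+\beta(1+z)$. Consequently

$$z+u\ge\frac{17}{15}u\ge\frac{17}{15}+\frac{289}{225}\beta.\tag{4.9}$$

Put $\tau=2\theta-1$. We have $\theta^2/(Kd)\ge1/26$, and $Q\le14/5$ implies $Q/2-Q^2/26\le11/10$. Also $W^2\le\frac{169}{30}\beta$. Thus (4.3) gives

$$z+u\le(1-\tau^2)\Big(\frac Q2-\frac{Q^2}{26}\Big)+\tau W\le\frac{11}{10}+\frac5{22}W^2\le\frac{11}{10}+\frac{169}{132}\beta.$$

This contradicts (4.9), because $11/10<17/15$ and $169/132<289/225$. $\square$

**Proof of Theorem 4.1.** By (4.1) and Lemma 4.3, the iterates are bounded. Suppose that $\Lambda=\limsup|x_k|>0$. A diagonal argument gives $k_l\to\infty$ such that $x_{k_l-i}\to\xi_{-i}$ for every $i\ge0$, with $|\xi_{-i}|\le|\xi_0|=\Lambda$.

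These limits are nonzero, since $|x_{k+1}|\le\kappa|x_k|$. Consecutive limits are distinct, since $|s_k|\ge|x_k|/\kappa$. By continuity they satisfy the recursion.

By (4.1), $\xi_{-1}\xi_0<0$. Boundedness and (4.1) also force infinitely many sign changes in the past. A sufficiently long segment ending at $\xi_0$ now contradicts Lemma 4.3. Hence $x_k\to0$.

If $f''$ is continuous near $0$, then $g_k/x_k$ and $B_k$ both tend to $f''(0)>0$. Therefore $x_{k+1}/x_k=1-g_k/(x_kB_k)\to0$. $\square$

### 4.2. Even functions

We now replace Assumption 4.1 by the following two assumptions, which allow unbounded curvature.

**Assumption 4.2.** The function $f:\mathbf R\to\mathbf R$ is even, differentiable and strictly convex, $f(0)=0$, and $g(x)/x$ is nonincreasing for $x>0$.

**Assumption 4.3.** There is $\nu\in(10/9,4/3]$ such that $xg(x)\ge\nu f(x)$ for all $x$.

**Theorem 4.2.** *Suppose that Assumptions 4.2 and 4.3 hold, and let $R=(2-\nu)/(2\nu-2)\in[1,4)$. For every $x_0$ and $H_0>0$, either Algorithm 3.1 stops at $0$, or there is $k_0\le3$ such that*

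$$|x_{k_0+i}|\le(R/4)^{\lfloor i/4\rfloor}|x_{k_0}|\qquad(i\ge0).$$

**Proof.** Assume that the algorithm does not stop. The function $t\mapsto f(\sqrt t)$ is concave, so $f(a)\le f(b)+g(b)(a^2-b^2)/(2b)$ for $b\ne0$. This is the known quadratic majorization of even functions (see [14]). It gives $0<B(a,b)\le g(b)/b$, so the signs alternate from $x_1$ on.

Put $r_k=|x_{k+1}/x_k|$. With $a=|x_k|$, $b=|x_{k+1}|$ and $k\ge1$,

$$1+r_{k+1}=\frac{g(b)(a+b)^2}{2b\,[f(a)-f(b)+g(b)(a+b)]}.\tag{4.10}$$

By convexity the bracket is at least $2ag(b)$. Hence

$$r_{k+1}\le\frac{(1-r_k)^2}{4r_k}.\tag{4.11}$$

By Assumption 4.3 the bracket is also at least $g(b)(a+b-b/\nu)$. With $t=a/b$, this gives $1+r_{k+1}\le(1+t)^2/(2t+2-2/\nu)$. The bound is convex in $t$, equals $1+R$ at $t=0$, and is less than $2$ at $t=1$. Thus $r_k\ge1$ implies $r_{k+1}\le R$.

By (4.11), a ratio in $[1,4]$ is followed by one that is at most $9/16$. So no three consecutive ratios exceed one, and $r_{k_0}\le1$ for some $k_0\in\{1,2,3\}$.

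From $k_0$ on, cut the sequence of ratios before each term that is at most one. The blocks have length at most three. By (4.11), a block of length two has product at most $1/4$, and one of length three has product at most $R/4$.

Proceeding from the left, merge each block of length one with its successor. Two consecutive blocks of length one have product at most $1/4$, again by (4.11). Each resulting block has length at most four, product at most $R/4$, and initial partial products at most one. The estimate follows. $\square$

**Corollary 4.1.** *Algorithm 3.1 stops at, or converges to, the minimizer from every start if $f=|x|^\nu$ with $10/9<\nu\le2$, or if $f\in\mathcal F_\kappa$ satisfies Assumption 4.2 and $\kappa<81$.*

**Proof.** The first case is immediate. In the second, normalize as in Section 4.1, let $x>0$, and write $G(x)=Kwx$ and $\sigma=\sqrt\kappa$. Then $xg=(1+Kw)x^2$, and (4.2) gives $xg-f\ge(1+Kw^2)x^2/2$. Moreover,

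$$(1+\sigma)(1+Kw^2)-2(1+Kw)=(\sigma-1)\,[1-(\sigma+1)w]^2\ge0.$$

Hence $xg\ge(1+1/\sigma)f$, and $1+1/\sigma>10/9$. $\square$

The function in $\mathcal F_{3+\sqrt5}$ of Remark 3.1 satisfies Assumption 4.2. On this class the modified method therefore converges for all $\kappa<81$, while the standard method can fail at $5.23\ldots$. We do not claim that the constants $81$ and $10/9$ are optimal.

## 5. Two test problems

### 5.1. The absolute value

For $f(x)=|x|$, inequality (4.11) is an equality, and the iteration can be solved in closed form. Let $e(l)$ be the sum of the binary digits of $l$, and let $\Phi$ be the standard normal distribution function.

**Theorem 5.1.** *Let $f(x)=|x|$, $x_0\ne0$ and $x_1=-x_0\cot^2\pi\omega$, where $\omega\in(0,1/2)$ is not a dyadic rational. Then Algorithm 3.1 is well defined, and*

$$x_{k+1}=-x_k\cot^2(2^k\pi\omega),\qquad |s_k|=|s_0|\,\Big|\sum_{l=0}^{2^k-1}(-1)^{e(l)}\exp(2\pi\mathrm i\,l\omega)\Big|^{-2}.\tag{5.1}$$

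*If $\omega$ is uniformly distributed, then:*

(a) *$\log|x_k/x_0|$ has mean $0$ and variance $\pi^2k$. The polygonal path through the points $\big(j/k,\ \log|x_j/x_0|/(\pi\sqrt k)\big)$, $0\le j\le k$, converges in distribution to standard Brownian motion.*

(b) *The first index $N_\varepsilon$ with $|x_k|\le\varepsilon|x_0|$ satisfies, for each $t>0$,*

$$\lim_{\varepsilon\to0}\Pr\big(N_\varepsilon\le t\log^2\varepsilon\big)=2\Phi\Big(-\frac1{\pi\sqrt t}\Big).$$

(c) *Almost surely, $\liminf|x_k|=0$ and $\limsup|x_k|=\infty$.*

**Proof.** If $x_{k+1}=-rx_k$ with $r>0$, then (2.2) gives $x_{k+2}=-x_{k+1}(1-r)^2/(4r)$. In the variable $w=1/(1+r)$ this is the logistic map $w\mapsto4w(1-w)$. Its classical solution $w=\sin^2(2^k\pi\omega)$ gives the first formula in (5.1).

It follows that $|s_{k+1}/s_k|=(2\sin2^k\pi\omega)^{-2}$. The second formula now follows from the Thue–Morse identity $\prod_{j<k}(1-\zeta^{2^j})=\sum_{l<2^k}(-1)^{e(l)}\zeta^l$.

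By the symmetry $\omega\mapsto1-\omega$, we may take $\omega$ uniform on $(0,1)$. Let $(b_j)_{j\in\mathbf Z}$ be independent fair bits, and put

$$\omega_j=\sum_{i\ge0}2^{-i-1}b_{j-i},\qquad X_j=\log\cot^2\pi\omega_j.$$

Flipping $b_j$ shifts $\omega_j$ by $1/2$ and changes the sign of $X_j$. So $(X_j)$ is a stationary ergodic sequence of martingale differences, with

$$\mathrm E X_j^2=\frac8\pi\int_0^{\pi/2}\log^2\tan t\,dt=\pi^2.$$

Since $2\omega_j\equiv\omega_{j-1}\pmod 1$, the increments $\log|x_{j+1}/x_j|$, $0\le j<k$, have the joint law of $(X_k,\ldots,X_1)$. This gives the mean and variance.

For stationary ergodic martingale differences of finite positive variance, the normalized partial-sum paths converge to Brownian motion [15, Theorem 23.1]. The time reversal $h(t)\mapsto h(1)-h(1-t)$ is continuous and preserves Wiener measure. This proves (a).

Applying (a) to the minimum of the path and using the reflection principle gives (b).

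Letting $t\to\infty$ in (b), and using monotonicity in $\varepsilon$, shows that every $N_\varepsilon$ is almost surely finite. As no iterate is zero, $\liminf|x_k|=0$. The same argument for the maximum of the path completes (c). $\square$

**Remark 5.1.** Among the corrections $y_k+c\lambda_ks_k$ with constant $c$, only $c=1$ avoids breakdown on $|x|$ for all starts with $x_0x_1<0$.

To see this, put $\eta=(|x_0|-|x_1|)/(|x_0|+|x_1|)$. Then $|x_1|B_1=(1-\eta)(1+c\eta)$. If $c\ne1$, this exceeds one for small $\eta$ having the sign of $c-1$. In that case $x_1x_2>0$, so $y_1=\lambda_1=0$ and $B_2=0$.

### 5.2. The power $4/3$

On $f(x)=|x|^{4/3}$, Newton's method gives $x_{k+1}=-2x_k$. The four points of Remark 3.1 again form a secant cycle, because $g(b)/g(a)=(b/a)^{1/3}$ in that example. Algorithm 3.1 converges from every start by Corollary 4.1, and its typical rate is superlinear.

**Theorem 5.2.** *Let $f(x)=|x|^{4/3}$ and $x_0\ne0$. For almost every $H_0>0$ there are $c_1,c_2>0$ such that, for all large $k$,*

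$$c_1(4/3)^{k/3}\le-\log|x_k|\le c_2(4/3)^{k/3}.$$

**Proof.** By (4.10), $r_{k+1}=T(r_k)$ for $k\ge1$, where

$$T(t^3)=\frac{(1-t)^2(2+t^2)}{t^2[2+(1-t)^2]},\qquad 1-T(t^3)=\frac{2(2t-1)}{t^2[2+(1-t)^2]}.\tag{5.2}$$

On each of the two intervals of $H_0$ where $x_1\ne0$, the ratio $r_1$ is analytic and nonconstant. It therefore suffices to treat almost every $r_1>0$. We discard the countably many orbits that hit $1$.

The map $T$ decreases on $(0,1)$ and increases on $(1,\infty)$. It sends $(0,1/8)$ into $(1,\infty)$, and it sends $(1/8,1)$ and $(1,\infty)$ into $(0,1)$. In the coordinate $\log|r/(1-r)|$, its derivative at $r=t^3$ has modulus

$$J(t)=\frac{2t^2(1+t^2+t^4)}{(2+t^2)|2t-1|}.$$

For $1/2<t<1$ we have $t^3/(2t-1)\ge27/32$ and

$$10(1+t^2+t^4)-9t(2+t^2)=9(1-t)^2+1+t^2(1-9t+10t^2)\ge0.$$

Hence $J(t)\ge243/160$ on this interval.

For $t>1$ we have $J(t)\ge t^3$, because $t^3-2t^2+2t+2>0$. For $t<1/2$, the derivative over two steps is therefore at least

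$$J(t)\,T(t^3)\ge\frac{2(1-t)^2}{(1-2t)[2+(1-t)^2]}.$$

This is at least $2/3$, and it is at least $12/11$ if $t\ge1/3$. If $t<1/3$, then $T(t^3)>27/8$ and $T^2(t^3)>17/81>1/8$. The derivative over three steps is then at least $\frac23\cdot\frac{243}{160}=\frac{81}{80}$.

Thus every orbit starting in $(0,1)$ has a return to $(0,1)$, within three steps, with expansion at least $81/80$.

Let $E_M$ be the set of points whose whole orbit lies in $[1/M,M]$. It is compact and forward invariant, and it does not contain $1$. The two coordinates are comparable on $E_M$, so $|(T^j)'|$ grows exponentially, uniformly on $E_M$.

The usual distortion argument (see [16]) shows that $E_M$ is a null set. Indeed, some iterate $T^l$ has derivative of modulus at least $2$ near $E_M$. Around each $r\in E_M$ there are therefore shrinking intervals that the maps $T^{lj}$ send, with bounded distortion, onto intervals of a fixed length. If $r$ were a density point, a limit of these images would lie in $E_M$. All iterates of $T$ would be monotone on this interval, and their images would have unbounded length, which is impossible.

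Almost every orbit therefore accumulates at $0$ or $\infty$. By (5.2),

$$T(r)\sim\tfrac23r^{-2/3}\ \ (r\to0),\qquad 1-T(r)\sim4/r\ \ (r\to\infty),\qquad T(1+\delta)\sim\delta^2/6\ \ (\delta\to0).$$

Such an orbit comes arbitrarily close to $1$, and

$$|T^3(1+\delta)-1|\sim6^{1/3}|\delta|^{4/3}.$$

Hence, for some $k_1$, the numbers $\delta_j=r_{k_1+3j}-1$ tend to zero, with $-\log|\delta_j|$ between two positive multiples of $(4/3)^j$. The three ratios in the $j$th cycle have orders $1$, $\delta_j^2$ and $|\delta_j|^{-4/3}$, so their product has order $|\delta_j|^{2/3}$. Summing logarithms proves the theorem. $\square$
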